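\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SM}{R_{\mathrm{SM}}}
\newcommand{\LD}{R_{\mathrm{LDSM}}}
\newcommand{\col}{\boldsymbol{c}}

\title{An Expurgated Lower Bound on the Rate of Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-separable matrix ($d$-SM) is a non-adaptive group testing scheme that identifies any set of exactly $d$ defectives among $n$ elements. For every fixed $d\ge3$, we prove a lower bound on the rate of $d$-SM that is strictly greater than the constant-weight random coding bound of Goshkoder, Polyanskii and Vorobyev. The gain is small: for $d=3$ the bound rises from $0.14192$ to $0.14211$, and for large $d$ we prove a gain of $0.014/d^3$. The earlier bound is also exceeded by list-decoding separable matrices (LDSM) whose list size depends only on $d$, in place of $n^{1/d}$. Given random access to the matrix, these are decoded in time $O(n^{\gamma})$ with $\gamma=\gamma(d)<1$. For $d=3$, the results extend to sets of at most $d$ defectives.
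\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing goes back to Dorfman~\cite{dorfman}. A few of $n$ given elements are \textit{defective}, and a \textit{test} reveals whether a chosen subset contains a defective. The task is to find all defectives with few tests.

We consider the \textit{non-adaptive combinatorial} version of the problem, in which the tests are chosen in advance and no error is allowed. The number $d$ of defectives is fixed and $n$ grows. A scheme with $t$ tests is measured by its \textit{rate} $(\log_2 n)/t$. Other models are surveyed in~\cite{du,ajs}.

\subsection{Related works}

Kautz and Singleton~\cite{ks} introduced \textit{separable matrices} (SM), for which the outcomes determine the defective set, and the more restrictive \textit{disjunctive matrices} (DM), which are decoded in time $O(tn)$. D'yachkov, Rykov and Rashad~\cite{drr} bounded the rate of DM from below by using random columns of constant weight. For SM with $d=2$, Coppersmith and Shearer~\cite{cs} obtained the rate $0.3134$. For small $d\ge3$, numerical lower bounds are listed without proof in~\cite{lectures}.

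Vorobyev~\cite{vorobyev} considered SM in which every outcome leaves at most $n^{1/d}$ candidates, which is enough for decoding in time $O(tn)$. Fan, Gu, Miao and Yu~\cite{fan} allowed an arbitrary number $L$ of candidates and called the resulting objects \textit{list-decoding separable matrices} (LDSM).

The work closest to ours is by Goshkoder, Polyanskii and Vorobyev~\cite{gpv}. They choose independent columns of constant weight, estimate the expected number of pairs of $d$-sets with equal outcomes, and delete one column for each pair. This gives a lower bound, denoted here by $R_0(d)$, which reproduces the values in~\cite{lectures}. To our knowledge, it is the best previous bound for every $d\ge3$. For small $d$, they reach the same rate with $L=n^{1/d}$.

Our main tool is classical. Removing close pairs of codewords before counting the remaining bad events underlies the expurgated error exponent~\cite{gallager,ck}. It has been applied to multiple access channels~\cite{nazari} and recently to trifferent codes~\cite{bk}. We control the list size by the standard counting argument for disjunctive list-decoding codes, see~\cite{dvps}. Decoding in time polynomial in $t$ is possible with $O(d^2\log n)$ tests~\cite{inr}, if one does not insist on the best constant factor.

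\subsection{Our contribution}

Expurgation helps only if the dominant bad events involve pairs of columns that are too close to be typical. We prove that this happens at the optimal column weight for every $d\ge3$. The results are as follows.
\begin{itemize}
\item We give an explicit lower bound on the rate of $d$-SM (Theorem~\ref{th:sm}). It is strictly greater than $R_0(d)$ for every $d\ge3$ (Theorem~\ref{th:strict}).
\item For every $d\ge3$, a rate above $R_0(d)$ is attained by LDSM with a list size that depends only on $d$. With random access to the matrix, they are decoded in time sublinear in $n$ (Theorems~\ref{th:ldsm} and~\ref{th:strict}).
\item The improvement carries over to the search for at most three defectives (Theorem~\ref{th:bar}).
\end{itemize}

The gain in rate is less than $0.2\%$ in Table~\ref{tab:comparison}. We do not improve the leading constant as $d\to\infty$, nor the rate for at most $d$ defectives when $d\ge4$.

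In~\cite{gpv}, the values of $R_0(d)$ are given to three decimals. The first row of Table~\ref{tab:comparison} is a numerical evaluation of the upper estimate~\eqref{eq:R0E} for $R_0(d)$, rounded up. No proof depends on this row.

\begin{table}[htbp]
\centering
\caption{Lower bounds on the rate of $d$-SM. New results are in bold.}
\label{tab:comparison}
\begin{tabular}{|l|c|c|c|c|}
\hline
$d$ & 3 & 4 & 5 & 6\\ \hline\hline
Bound of~\cite{gpv} & 0.14192 & 0.08188 & 0.05314 & 0.03722\\ \hline
New bound & \textbf{0.14211} & \textbf{0.08201} & \textbf{0.05321} & \textbf{0.03727}\\ \hline
List size ($n^{1/d}$ in~\cite{gpv}) & \textbf{20} & \textbf{12} & \textbf{11} & \textbf{12}\\ \hline
Exponent $\gamma$ of the decoding time $O(n^\gamma)$ & \textbf{0.79} & \textbf{0.83} & \textbf{0.86} & \textbf{0.87}\\ \hline
\end{tabular}
\end{table}

\subsection{Applications}

A $d$-SM is a zero-error signature code for a disjunctive multiple access channel with $d$ active users. Its columns also form a $(d-1)$-\textit{cancellative} family in the sense of F\"uredi~\cite{furedi}: distinct members always satisfy $X_1\cup\dots\cup X_{d-1}\cup Y\ne X_1\cup\dots\cup X_{d-1}\cup Y'$. Our bounds therefore apply to both objects.

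\subsection{Paper organization}

Section~\ref{sec:prelim} contains the definitions and the bound of~\cite{gpv}. Section~\ref{sec:exact} states the results for exactly $d$ defectives, and Section~\ref{sec:bar} treats at most three defectives. Section~\ref{sec:concl} is the conclusion. The proofs are in Appendices~\ref{app:a}--\ref{app:c}.

\section{Preliminaries}\label{sec:prelim}

We identify a binary vector with its support. Thus the \textit{Boolean sum} of vectors is their union, and a vector \textit{covers} its subsets. Logarithms are to base $2$, except in Appendix~\ref{app:b}. We write
\[
h(p)=-p\log p-(1-p)\log(1-p),\qquad
D(p\|\beta)=p\log\frac p\beta+(1-p)\log\frac{1-p}{1-\beta}.
\]

\subsection{Separable matrices}

A testing scheme is a binary $t\times n$ matrix with columns $\col_1,\dots,\col_n$. Its outcome is the Boolean sum of the columns of the defectives.

\begin{definition}
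A matrix is a \textit{$d$-SM} (a \textit{$\bar d$-SM}) if different sets of exactly $d$ (at most $d$) columns have different Boolean sums. It is a \textit{$d$-DM} if no Boolean sum of $d$ columns covers another column.
\end{definition}

\begin{definition}[\cite{vorobyev,fan}]
A \textit{$(d,L)$-LDSM} (a \textit{$(\bar d,L)$-LDSM}) is a $d$-SM (a $\bar d$-SM) in which each Boolean sum of exactly $d$ (at most $d$) columns covers at most $L$ columns.
\end{definition}

The largest rate of a family is $\limsup_{t\to\infty}t^{-1}\log N(t)$, where $N(t)$ is the maximum number of columns of a matrix in the family with $t$ rows. We denote these rates by $\SM(d)$, $\SM(\bar d)$, $\LD(d,L)$ and $\LD(\bar d,L)$. For a constant $L$,
\[
\LD(d,L)\le\LD(d,n^{1/d})\le\SM(d).
\]

\subsection{The random coding bound}

A \textit{random column} is a uniformly chosen vector of length $t$ and weight $\lfloor pt\rfloor$. Different random columns are independent. For $1\le k\le d$, let $P_k$ be the probability that two $d$-sets of random columns with $d-k$ common members have equal Boolean sums. The proof of~\cite[Theorem~1]{gpv} gives explicit exponents $E_k(p)$ with
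\begin{equation}\label{eq:Ek}
P_k\le2^{-t(E_k(p)+o(1))},
\end{equation}
and the theorem states that
\begin{equation}\label{eq:R0}
\SM(d)\ge R_0(d):=\max_{0<p<1}\ \min_{1\le k\le d}\frac{E_k(p)}{d+k-1}.
\end{equation}
Our comparison uses only~\eqref{eq:Ek} and~\eqref{eq:R0}. The bounds of~\cite{gpv} for LDSM and $\bar d$-SM add further terms to this minimum, so they do not exceed $R_0(d)$.

\section{Results for $d$-SM and $(d,L)$-LDSM}\label{sec:exact}

Fix $d\ge3$. For $\beta\in(0,1)$ put $u=1-(1-\beta)^{d-1}$. Call a triple $(p,x,\beta)$ \textit{admissible} if
\begin{equation}\label{eq:adm}
0<p\le\tfrac14,\qquad 0<x<p(1-p),\qquad x^2\ge u^2(p-x)(1-p-x).
\end{equation}

\begin{theorem}\label{th:sm}
For $d\ge3$ and any admissible triple $(p,x,\beta)$,
\[
\SM(d)\ge\min\{G,S,B\},
\]
where
\begin{align*}
G&=G(p,x)=h(p)-p\,h\Big(\frac xp\Big)-(1-p)\,h\Big(\frac x{1-p}\Big),\\
S&=S(p,x,\beta)=\frac1d\Big(G(p,x)+2x\log\frac1u-(d-1)D(p\|\beta)\Big),\\
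B&=B(p)=-\frac1{d+1}\log\big(1-2p(2-p)(1-p)^d\big).
\end{align*}
\end{theorem}

\textbf{Idea of the proof.} We first remove pairs of random columns at Hamming distance less than $2xt$. This costs few columns below the Gilbert--Varshamov rate $G$. Two $d$-sets that differ in one element have equal outcomes only if their $d-1$ common columns cover the symmetric difference of the other two. This difference now has size at least $2xt$, which leads to the term $S$. The term $B$ accounts for all other pairs of $d$-sets.

The same matrices can be given short lists. For $p<1/d$ define, as in~\cite[Theorem~2]{gpv},
\[
K=K(p)=h(p)-dp\,h(1/d).
\]

\begin{theorem}\label{th:ldsm}
Let $d\ge3$, let $(p,x,\beta)$ be admissible with $p<1/d$, and let $L\ge d$ be an integer. Suppose that
\[
0<R<\min\Big\{G,\ S,\ B,\ \Big(1-\frac{d-1}L\Big)K\Big\},\qquad \gamma>1-\frac K{h(p)}.
\]
Then for all large $t$ there is a $(d,L)$-LDSM with $t$ rows and $n\ge2^{Rt-1}$ columns. It can be decoded in time $O(n^\gamma)$, given random access to its entries.
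\end{theorem}

The new entries of Table~\ref{tab:comparison} follow by substituting the triples of Table~\ref{tab:params} in Appendix~\ref{app:a}. The next theorem shows that the improvement occurs for every $d\ge3$.

\begin{theorem}\label{th:strict}
For every $d\ge3$ there is an admissible triple with $p<3/(4d)$ such that
\[
\min\{G,S,B,K\}>R_0(d).
\]
Consequently, $\SM(d)\ge\LD(d,L)>R_0(d)$ for some constant $L=L(d)$. For all sufficiently large $d$, the minimum can be made at least $R_0(d)+0.014/d^3$.
\end{theorem}

\textbf{Idea of the proof.} The term $k=1$ of~\eqref{eq:R0} corresponds to $S$ with equality in the last condition of~\eqref{eq:adm}. We locate the best $p$ for this term and show that $G$, $B$ and $K$ are all strictly larger than $S$ there. Increasing $x$ slightly then increases the minimum.

\begin{remark}
For large $d$, the pairs of columns that dominate $P_1$ at the optimal weight have about $4p^2t$ common ones. At the rate $R_0(d)$, however, almost every column has fewer than $3.6p^2t$ common ones with each of the others. The count in~\cite{gpv} is thus dominated by a vanishing fraction of the columns.
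\end{remark}

\section{Results for $\bar3$-SM and $(\bar3,L)$-LDSM}\label{sec:bar}

As in~\cite{gpv}, we pass to at most $d$ defectives by a known characterization.

\begin{proposition}[see {\cite[Section~IV]{gpv}}]\label{prop:bar}
A matrix with more than $d$ columns is a $\bar d$-SM if and only if it is both a $d$-SM and a $(d-1)$-DM.
\end{proposition}

\begin{theorem}\label{th:bar}
If $d=3$ and in addition $R<h(p)/2-p$, then the matrix in Theorem~\ref{th:ldsm} can be chosen to be a $(\bar3,L)$-LDSM, with the same decoding time. In particular,
\[
\SM(\bar3)\ge\LD(\bar3,20)\ge0.14211,
\]
and $\LD(\bar3,L)>R_0(3)$ for some constant $L$.
\end{theorem}

For $d=4,5,6$, the values given in~\cite{gpv} for $\bar d$-SM are limited by the $(d-1)$-DM condition, which our argument does not affect.

\section{Conclusion}\label{sec:concl}

We have shown that the constant-weight random coding bound for $d$-SM is not tight for any $d\ge3$. It is exceeded even by matrices with constant list size and, given random access, sublinear decoding time. The same holds for $\bar3$-SM. We leave open whether the rate of $d$-SM can be improved by a factor bounded away from $1$ as $d\to\infty$.

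\appendices

\section{}\label{app:a}

\subsection{Proof of Theorem~\ref{th:sm}}

\begin{proof}
Fix $0<R<\min\{G,S,B\}$ and take $n=\lceil2^{Rt}\rceil$ random columns of weight $w=\lfloor pt\rfloor$. We use two estimates. First, by Stirling's formula, uniformly in $0\le j\le w$,
\begin{equation}\label{eq:pair}
\Pr\big(|\col_1\setminus\col_2|=j\big)=\binom wj\binom{t-w}j\Big/\binom tw=2^{-t(G(p,j/t)+o(1))}.
\end{equation}
Second, for any $b\in(0,1)$, a random column is a vector of independent Bernoulli$(b)$ entries conditioned to have weight $w$. Hence any event $\mathcal A$ concerning a fixed number $m$ of columns satisfies
\begin{equation}\label{eq:tilt}
\Pr(\mathcal A)\le2^{mt(D(p\|b)+o(1))}\,{\Pr}_b(\mathcal A),
\end{equation}
where $\Pr_b$ refers to independent Bernoulli$(b)$ entries. Note also that
\begin{equation}\label{eq:der}
\frac{\partial G(p,\xi)}{\partial\xi}=\log\frac{\xi^2}{(p-\xi)(1-p-\xi)}.
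\end{equation}
So $G(p,\cdot)$ is strictly convex on $[0,p]$ and decreasing on $[0,p(1-p)]$. We count three kinds of \textit{bad tuples} of distinct indices.

\textbf{Close pairs.} A pair $(i,i')$ is bad if $|\col_i\setminus\col_{i'}|<xt$. By~\eqref{eq:pair}, the expected number of such pairs is at most $n^22^{-t(G+o(1))}=o(n)$.

\textbf{Covered differences.} A tuple $(i,i',i_1,\dots,i_{d-1})$ is bad if $|\col_i\setminus\col_{i'}|\ge xt$ and the sum of $\col_{i_1},\dots,\col_{i_{d-1}}$ covers the symmetric difference of $\col_i$ and $\col_{i'}$. Condition on $\col_i,\col_{i'}$, and apply~\eqref{eq:tilt} with $b=\beta$ to the other $d-1$ columns. The tuple is bad with probability at most
\[
\sum_{xt\le j\le w}2^{-tG(p,j/t)}\,u^{2j}\,2^{t((d-1)D(p\|\beta)+o(1))}.
\]
The convex function $G(p,\xi)+2\xi\log(1/u)$ has a non-negative derivative at $\xi=x$, by~\eqref{eq:adm} and~\eqref{eq:der}. It is therefore increasing on $[x,p]$, and the sum is at most $2^{-t(dS+o(1))}$. The expected number of such tuples is at most $n^{d+1}2^{-t(dS+o(1))}=o(n)$.

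\textbf{Sets differing in several elements.} For $2\le k\le d$, a tuple of $d+k$ indices is bad if its first $d$ and its last $d$ columns have equal sums. With Bernoulli$(p)$ entries, a given row distinguishes these sums with probability
\[
z_k=2(1-p)^d\big(1-(1-p)^k\big).
\]
By~\eqref{eq:tilt} with $b=p$, the tuple is bad with probability at most $2^{o(t)}(1-z_k)^t$. The ratio $z_k/z_2=1+\sum_{j=2}^{k-1}(1-p)^j/(2-p)$ is non-increasing in $p$. Since $p\le1/4$ and $k\le d$,
\[
\frac{z_k}{z_2}\ge\frac{16}7\Big(1-\Big(\frac34\Big)^k\Big)\ge2-\frac3{k+1}\ge\frac{d+k-1}{d+1}.
\]
The middle inequality is checked directly for $k\le7$, and its left side exceeds $2$ for $k\ge8$. As $-\log(1-z)/z$ is increasing, we get
\[
-\log(1-z_k)\ge-\frac{z_k}{z_2}\log(1-z_2)\ge(d+k-1)B.
\]
The expected number of such tuples is at most $n^{d+k}2^{-t((d+k-1)B+o(1))}=o(n)$.

\textbf{Deletion.} For large $t$, some matrix has at most $n/2$ bad tuples. Delete one column from each of them. Two $d$-sets of remaining columns with equal sums would give a bad tuple: of the first or second kind if they differ in one element, and of the third kind otherwise. We obtain a $d$-SM with at least $n/2$ columns, so $\SM(d)\ge R$.
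\end{proof}

\subsection{Proof of Theorem~\ref{th:ldsm}}

\begin{proof}
We add further bad tuples to the previous proof, again with expected number $o(n)$.

\textbf{List size.} A sum of $d$ columns has weight at most $dw$. It covers another random column with probability at most
\begin{equation}\label{eq:cover}
\binom{dw}w\Big/\binom tw=2^{-t(K+o(1))}.
\end{equation}
Call $L+1$ columns bad if the sum of the first $d$ covers the others. The expected number of such tuples is at most $n^{L+1}2^{-t((L-d+1)K+o(1))}$. This is $o(n)$ because $LR<(L-d+1)K$.

\textbf{Prefixes.} Since $R<h(p)$ and $\gamma>1-K/h(p)$, we can choose $\sigma\in(R/h(p),1)$ with $\sigma(h(p)-K)<\gamma R$. The \textit{prefix} of a vector consists of its first $t_0=\lfloor\sigma t\rfloor$ entries. Call a prefix \textit{typical} if its weight is within $t^{2/3}$ of $pt_0$.

A column whose prefix is not typical is declared bad. By Chebyshev's inequality, this has probability $o(1)$. Two columns with the same typical prefix are also declared bad. By~\eqref{eq:tilt} with $b=p$, each typical prefix has probability at most $2^{-t(\sigma h(p)+o(1))}$. Since $R<\sigma h(p)$, the expected number of these pairs is $o(n)$.

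After the deletion we have a $(d,L)$-LDSM with at least $2^{Rt-1}$ columns, whose prefixes are typical and distinct. Arrange its columns in lexicographic order.

\textbf{Decoding.} Let $w_0=\lfloor pt_0+t^{2/3}\rfloor$. The prefix of the outcome has weight at most $dw_0$. The number of its subsets of size at most $w_0$ is therefore at most
\[
2^{dw_0h(1/d)}=2^{t(\sigma(h(p)-K)+o(1))}.
\]
For each such subset, use binary search to find the column with this prefix, if there is one. Keep the column if the outcome covers it. All defectives are kept, and at most $L$ columns are kept in total. Finally, try all $d$-subsets of this list. Each step takes time polynomial in $t$, so the total time is $O(2^{\gamma Rt})=O(n^\gamma)$.
\end{proof}

\begin{table}[htbp]
\centering
\caption{Admissible triples for Table~\ref{tab:comparison}. The values of $G,S,B,K$ are rounded down.}
\label{tab:params}
\begin{tabular}{|c||c|c|c||c|c|c|c|}
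\hline
$d$ & $p$ & $x$ & $\beta$ & $G$ & $S$ & $B$ & $K$\\ \hline\hline
3 & 0.215 & 0.08844 & 0.145 & 0.14213 & 0.14211 & 0.167 & 0.1586\\ \hline
4 & 0.165 & 0.08595 & 0.121 & 0.08202 & 0.08201 & 0.100 & 0.1106\\ \hline
5 & 0.134 & 0.07997 & 0.104 & 0.05323 & 0.05321 & 0.067 & 0.0846\\ \hline
6 & 0.113 & 0.07369 & 0.091 & 0.03729 & 0.03727 & 0.047 & 0.0681\\ \hline
\end{tabular}
\end{table}

\section{}\label{app:b}

\subsection{Proof of Theorem~\ref{th:strict}}

In this appendix, all entropies, exponents and rates use natural logarithms. We put $s=d-1$ and write $\bar z=1-z$ for a real number $z$.

\begin{remark}
The proof has four parts.
\begin{enumerate}[label=\roman*)]
\item We bound $R_0(d)$ by the maximum of a function $E(p)/d$, and write this maximum as a value of $S$.
\item We locate the maximizer.
\item We show that $G$, $B$ and $K$ exceed $E/d$ at the maximizer.
\item We increase $x$.
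\end{enumerate}
\end{remark}

\begin{proof}
\textbf{The exponent of $P_1$.} Let $\Omega$ consist of all vectors in $\{0,1\}^{d+1}$ except $(1,0,0,\dots,0)$ and $(0,1,0,\dots,0)$. Then $P_1$ is the probability that all rows of a matrix with $d+1$ random columns lie in $\Omega$. Let $H(p)$ be the largest entropy of a distribution on $\Omega$ in which every coordinate has mean $p$, and put
\[
E(p)=(d+1)h(p)-H(p).
\]
The function $H$ is concave, and $0<E(p)\le(d+1)h(p)$ on $(0,1)$. Hence $E$ attains its maximum in $(0,1)$.

Given $p\in(0,1)$, choose $g\in(0,1/2)$ such that
\begin{equation}\label{eq:g}
g=\alpha\bar\alpha\bar\beta^{\,s},\qquad\text{where}\quad Z=1-2g,\quad\beta=pZ,\quad\alpha=\beta+g.
\end{equation}
A root exists because $\alpha\bar\alpha\bar\beta^{\,s}$ is positive at $g=0$ and equals $1/4$ at $g=1/2$. Take independent bits with means $\alpha,\alpha,\beta,\dots,\beta$. They form a vector of $\Omega$ with probability $Z$. Let $\tau$ be their distribution conditioned on this event. Under $\tau$, every coordinate has mean $(\alpha-g)/Z=\beta/Z=p$.

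The entropy of any distribution $\nu$ on $\Omega$ is at most $-\sum\nu\ln\tau$, with equality for $\nu=\tau$. Thus, for all $p'\in(0,1)$,
\begin{equation}\label{eq:dual}
E(p')\ge-\ln Z-2D(p'\|\alpha)-sD(p'\|\beta),\qquad\text{with equality for }p'=p.
\end{equation}

The numbers $t\tau(\cdot)$ can be changed by $O(1)$ into the row multiplicities of a matrix with $t$ rows and all column weights equal to $\lfloor pt\rfloor$. Indeed, $\tau$ is positive on the all-one vector and on all its neighbours, so each weight can be adjusted separately. Counting the orderings of these rows gives $P_1\ge e^{-t(E(p)+o(1))}$. By~\eqref{eq:Ek} and~\eqref{eq:R0},
\begin{equation}\label{eq:R0E}
R_0(d)\le\frac1d\max_{0<p<1}E(p).
\end{equation}

\textbf{Identities at a maximizer.} From now on, $p$ is a maximizer, $E=E(p)$, and $g,Z,\alpha,\beta$ are as in~\eqref{eq:g}. The right side of~\eqref{eq:dual} is then largest at $p'=p$. Its derivative vanishes there, that is,
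\begin{equation}\label{eq:stat}
2\ln\frac{\alpha\bar p}{\bar\alpha p}=s\ln\frac{\bar\beta p}{\beta\bar p}.
\end{equation}
Put $\omega=g/\beta$ and $\theta=p/\bar p$. Then $\alpha=(1+\omega)\beta$ and $Z=1/(1+2p\omega)$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{(1+\omega)^2}{1+2p\omega}-1=\frac{\omega(\omega+2)+\omega^2\theta}{1+(1+2\omega)\theta},\qquad
\eta=\Lambda\theta^2=2g\theta\Big(1+\frac\omega{2\bar p}\Big).
\end{equation}
With $u=1-\bar\beta^{\,s}$, the first two coordinates of $\tau$ take the values $11$, $10$ and $00$ with probabilities
\begin{equation}\label{eq:law}
\frac{\alpha^2}Z=p^2(1+\Lambda),\qquad
x_0:=\frac{\alpha\bar\alpha u}Z=p\bar p\,(1-\Lambda\theta),\qquad
\frac{\bar\alpha^2}Z=\bar p^{\,2}(1+\eta).
\end{equation}
It follows that $0<x_0<p\bar p$ and $x_0^2=u^2(p-x_0)(\bar p-x_0)$. The mutual information of these two coordinates is
\[
G(p,x_0)=-\ln Z-2D(p\|\alpha)+2x_0\ln u.
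\]
Comparing with~\eqref{eq:dual}, we obtain
\begin{equation}\label{eq:SE}
S(p,x_0,\beta)=E/d.
\end{equation}

By~\eqref{eq:dual}, $E$ is the average, with weights $\bar p$ and $p$, of $\ln\big(\bar\alpha^2\bar\beta^{\,s}/(Z\bar p^{\,d+1})\big)$ and $\ln\big(\alpha^2\beta^s/(Zp^{d+1})\big)$. These two numbers are equal by~\eqref{eq:stat}. Hence
\begin{equation}\label{eq:two}
E=\ln(1+\eta)+s\ln(1+2g\theta)=d\ln Z+2\ln(1+\omega).
\end{equation}

\textbf{Location of $\omega$.} We claim that
\begin{equation}\label{eq:omega}
0.96<\omega<1.1.
\end{equation}
Put $a=\alpha/\bar\alpha$ and $q=\omega/(1+\omega)=g/\alpha$. By~\eqref{eq:g}, $\bar\beta^{\,s}=(1+a)q$, and so $a\omega<1$. Let $M(y,z)=(y-z)/(\ln y-\ln z)$ be the logarithmic mean. It is homogeneous, increases in both arguments, and lies between the geometric and the arithmetic mean.

We have $Z\bar p=\bar\alpha-g$ and $\bar\beta=\bar\alpha+g$. So~\eqref{eq:stat} reads $2\ln(1+\omega(1-a))=s\ln\frac{\bar\alpha+g}{\bar\alpha-g}$, and in particular $a<1$. Substituting $s=\ln((1+a)q)/\ln\bar\beta$ gives
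\begin{equation}\label{eq:mu}
\frac1\omega\ln\big(1+\omega(1-a)\big)=\mu\ln\frac1{(1+a)q},\qquad
\mu=\frac{M(1,\bar\beta)}{M(\bar\alpha+g,\bar\alpha-g)}.
\end{equation}
The inequalities between the means yield
\[
\mu\ge\frac{\sqrt{\bar\beta}}{\bar\alpha}=\sqrt{(1+a)(1+aq)}=:\mu_-,\qquad
\mu\le\frac{1-\beta/2}{\sqrt{\bar\alpha^2-g^2}}\le\frac1{\bar\alpha}=1+a=:\mu_+.
\]
For the last inequality, note that $\beta=\alpha-g\ge\alpha^2$, so $(g/\bar\alpha)^2=\alpha^2\bar\beta^{\,2s}\le\beta-\beta^2/4$.

Replace $\mu$ by $\mu_\pm$ in~\eqref{eq:mu} and divide the right side by the left side. The result is
\[
Q_\pm(\omega)=\mu_\pm\cdot\frac{1-a\omega}{1-a}\cdot\frac{M(1-q,\,1-aq)}{M(1,\,(1+a)q)},
\]
and $Q_-(\omega)\le1\le Q_+(\omega)$. For fixed $a\in(0,1)$, both functions decrease on $0<\omega<1/a$. This is immediate for $Q_+$. For $Q_-$ it follows from the homogeneity of $M$, since $(1-q)\sqrt{1+aq}$ and $(1-aq)\sqrt{1+aq}$ decrease in $q$. Therefore $\omega\le0.96$ would imply $f_-(a)\le0$, and $\omega\ge1.1$ would imply $f_+(a)\le0$, where
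\begin{align*}
f_-(a)&=\sqrt{(1+a)\big(1+\tfrac{24}{49}a\big)}\,\ln\frac{49}{24(1+a)}-\frac{25}{24}\ln\Big(1+\frac{24}{25}(1-a)\Big),\\
f_+(a)&=\frac{10}{11}\ln\Big(1+\frac{11}{10}(1-a)\Big)-(1+a)\ln\frac{21}{11(1+a)}.
\end{align*}

We show that both functions are positive on $[0,1]$. Write the first term of $f_-$ as $r\ell$, where $r$ is the square root and $\ell>0$ is the logarithm. Since $r''\le0$ and $2r'\ge r/(1+a)$,
\[
(r\ell)''=r''\ell-\frac{2r'}{1+a}+\frac r{(1+a)^2}\le0.
\]
Hence $f_-''\le24/25$. Also $f_+''\le1/(1+a)\le1$. On an interval of length $1/4$, each function is thus at least the smaller of its endpoint values minus $1/128<0.008$. The values, rounded down, are
\[
\begin{array}{c|ccccc}
a&0&1/4&1/2&3/4&1\\\hline
f_-&0.012&0.016&0.012&0.014&0.035\\
f_+&0.027&0.017&0.036&0.068&0.093
\end{array}
\]
This proves~\eqref{eq:omega}.

\textbf{Location of $p$.} By Bernoulli's inequality, $q=\bar\alpha\bar\beta^{\,s}\le\bar\beta^{\,d+\omega}$. Using $\ln(1/\bar\beta)\ge(1/\beta-1/2)^{-1}$ and $1/\beta=1/p+2\omega$, we get
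\[
\frac{d+\omega}{1/p+2\omega-1/2}\le\ln\frac1q<\ln\frac{49}{24}<\frac57.
\]
Thus $1/p>1.4d+0.5-0.6\omega>4d/3$, that is,
\begin{equation}\label{eq:p}
p<\frac3{4d}\le\frac14.
\end{equation}
For $d\le5$ we need more. Equation~\eqref{eq:g} says that $\Phi(p,\omega)=1$, where
\[
\Phi(p,\omega)=\frac{1+\omega}\omega\big(1-(1+\omega)\beta\big)(1-\beta)^s,\qquad\beta=\frac p{1+2p\omega}.
\]
On the region given by~\eqref{eq:omega} and~\eqref{eq:p}, $\Phi$ decreases in $p$. It also decreases in $\omega$: the product $(1+\omega)\beta$ increases in $\omega$, so
\[
\frac{\partial\ln\Phi}{\partial\omega}\le-\frac1{\omega(1+\omega)}+\frac{2s\beta^2}{\bar\beta}\le-0.43+\frac13<0.
\]
Direct substitution gives $\Phi(0.2,1.1)>1.002$ and $\Phi(0.23,0.96)<0.992$ for $d=3$. It gives $\Phi(0.15,1.1)>1.01$ for $d=4$, and $\Phi(0.12,1.1)>1.02$ for $d=5$. Together with~\eqref{eq:p}, this places $p$ in the interval $[p_-,p_+]$ of Table~\ref{tab:small}. In particular, $\theta<0.3$ for all $d\ge3$.

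\begin{table}[htbp]
\centering
\caption{Estimates for $d\le5$, in natural units. The values of $g$ and $E$ at $p_\pm$ come from~\eqref{eq:g} and~\eqref{eq:dual}.}
\label{tab:small}
\begin{tabular}{|c||c|c|c||c|c|c|}
\hline
$d$ & $p_-,\ p_+$ & $g$ at $p_-,\ p_+$ & $E$ at $p_-,\ p_+$ & $E/d<$ & $B>$ & $K>$\\ \hline\hline
3 & 0.20,\ 0.23 & 0.1534,\ 0.1512 & 0.2940,\ 0.2948 & 0.0993 & 0.114 & 0.1000\\ \hline
4 & 0.15,\ 0.1875 & 0.1276,\ 0.1232 & 0.2258,\ 0.2257 & 0.0583 & 0.068 & 0.0608\\ \hline
5 & 0.12,\ 0.15 & 0.1090,\ 0.1047 & 0.1830,\ 0.1834 & 0.0381 & 0.045 & 0.0474\\ \hline
\end{tabular}
\end{table}

\textbf{The term $G$ exceeds $E/d$.} We prove that
\begin{equation}\label{eq:key}
E/d<0.73\,\eta<G(p,x_0).
\end{equation}
By~\eqref{eq:two}, \eqref{eq:Lambda}, \eqref{eq:omega} and the concavity of the logarithm,
\[
\frac Ed\le\ln(1+m\eta),\qquad m=\frac1d+\frac{d-1}d\cdot\frac{2\bar p}{0.96+2\bar p}.
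\]
For $d\ge6$ we have $m\le\frac16+\frac56\cdot\frac{25}{37}<0.73$. For $d=4,5$, the bound $p\ge p_-$ also gives $m<0.73$. For $d=3$, we have $m\le0.75$ and $\theta\ge1/4$. Since $\Lambda\ge1.66$ by~\eqref{eq:L0} below, $\eta>0.1$ in this case, and $\ln(1+m\eta)/\eta\le10\ln1.075<0.73$. This proves the first inequality in~\eqref{eq:key}.

For the second inequality, consider the increasing concave function
\[
\psi(z)=\int_0^1\ln(1+z\xi)\,d\xi=\frac{(1+z)\ln(1+z)-z}z,\qquad z>-1.
\]
Computing the mutual information from~\eqref{eq:law} gives
\begin{equation}\label{eq:psi}
G(p,x_0)=\Lambda p^2J(\Lambda),\qquad J(\Lambda)=\psi(\Lambda)-2\psi(-\Lambda\theta)+\psi(\Lambda\theta^2).
\end{equation}
The function $J$ is increasing. By~\eqref{eq:Lambda}, $\Lambda$ increases with $\omega$ for fixed $p$. Since $\omega>0.96$ and $\theta<0.3$,
\begin{equation}\label{eq:L0}
\Lambda\ge\Lambda_0:=\frac{2.8416+0.9216\,\theta}{1+2.92\,\theta}\in[1.66,\,2.85].
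\end{equation}
Put $\rho=\Lambda_0\theta$. Then $\rho\ge1.66\,\theta$ and $\Lambda_0=2.8416+0.9216\,\theta-2.92\,\rho$. We use three estimates:
\begin{itemize}
\item $\psi(z)\ge0.214+0.213z$ on $[1.66,2.85]$, by concavity and the values $\psi(1.66)>0.5676$ and $\psi(2.85)>0.82107$;
\item $-2\psi(-\rho)\ge\rho+\rho^2/3+\rho^3/6$, from the power series;
\item $\psi(\Lambda_0\theta^2)\ge\psi(1.66\,\theta^2)\ge0.78\,\theta^2$, from $\psi(z)\ge z/2-z^2/6$.
\end{itemize}
Together they give
\[
J(\Lambda)\ge0.819+0.196\,\theta+0.378\,\rho+\frac{\rho^2}3+\frac{\rho^3}6+0.78\,\theta^2
\ge0.819+0.823\,\theta+1.698\,\theta^2+0.76\,\theta^3.
\]
Consequently,
\[
J(\Lambda)-0.73(1+\theta)^2\ge0.089-0.637\,\theta+0.968\,\theta^2+0.76\,\theta^3.
\]
The cubic is convex for $\theta\ge0$. At $\theta=1/4$ it has value $0.002125$ and derivative $-0.0105$, so it is positive on $[0,0.3]$. As $p(1+\theta)=\theta$, this completes the proof of~\eqref{eq:key}.

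\textbf{The terms $B$ and $K$ exceed $E/d$.} First let $d\le5$. Since $H$ is concave and $h''\ge-1/(p_-\bar p_-)$ on $[p_-,p_+]$,
\[
E\le\max\{E(p_-),E(p_+)\}+\frac{(d+1)(p_+-p_-)^2}{8p_-\bar p_-}.
\]
The function $K$ is concave and $z_2=2p(2-p)\bar p^{\,d}$ is log-concave. So $K$ and $B$ attain their minima on $[p_-,p_+]$ at an endpoint. This gives the last three columns of Table~\ref{tab:small}, and $\min\{B,K\}>E/d$ follows.

Now let $d\ge6$, so that $p<1/8$. Average the two expressions in~\eqref{eq:two} with weights $\bar p$ and $p$. Using $\ln(1+z)\le z$, \eqref{eq:Lambda} and $\ln Z\le-2g-2g^2$, we obtain
\[
\frac Ep\le2dg+\frac{\omega g}{\bar p}+d\ln Z+2\ln(1+\omega)
\le2\ln(1+\omega)+\frac{\omega g}{\bar p}-2dg^2
\le2\ln2.1+\frac{1.21}{8d\bar p^{\,2}}<1.52.
\]
By~\eqref{eq:p}, $\bar p^{\,d}\ge(7/8)^6>0.448$. Hence $z_2/2\ge0.8p$ and $(2-p)(1+z_2/2)\ge2$. Therefore
\[
dB\ge\frac67\,z_2\Big(1+\frac{z_2}2\Big)\ge\frac67\cdot4p\,\bar p^{\,d}>1.53p.
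\]
The left side of~\eqref{eq:cover} is at most $(dw/t)^w$, so $K\ge p\ln(1/(dp))\ge p\ln(4/3)$ and $dK>1.7p$. Again $\min\{B,K\}>E/d$.

\textbf{Increasing the distance.} By~\eqref{eq:der} and~\eqref{eq:law}, the strictly convex function $S(p,\cdot,\beta)$ has zero derivative at $x_0$. Take $x$ slightly larger than $x_0$. Then $(p,x,\beta)$ is admissible, and $S(p,x,\beta)>E/d$ by~\eqref{eq:SE}. By~\eqref{eq:key} and continuity, $G(p,x)>E/d$. The terms $B$ and $K$ do not depend on $x$. With~\eqref{eq:R0E}, we conclude that
\[
\min\{G,S,B,K\}>E/d\ge R_0(d).
\]
Theorem~\ref{th:ldsm} with a large constant $L$ now gives $\LD(d,L)>R_0(d)$.

\textbf{Large $d$.} As $d\to\infty$, we have $p\to0$, $a\to0$ and $\mu\to1$. By~\eqref{eq:mu}, every limit point of $\omega$ is a zero of $\ln(1+\omega)-\omega\ln(1+1/\omega)$. This function is strictly increasing on $[0.96,1.1]$, so $\omega\to1$. It follows that $\Lambda\to3$, $u\to1/2$ and $dp\to\ln2$. By~\eqref{eq:two}, $E/d=(2+o(1))p^2$.

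Let $\varphi(\lambda)=\lambda\ln\lambda-\lambda+1$. The computation in~\eqref{eq:psi} shows that $G(p,p-\lambda p^2)=(\varphi(\lambda)+o(1))p^2$, uniformly for $3\le\lambda\le5$. We have $x_0=p-(4+o(1))p^2$. Take $x=p-3.6p^2$, which gives an admissible triple for large $d$. Then
\[
d\big(S(p,x,\beta)-E/d\big)=\big(\varphi(3.6)-\varphi(4)+0.4\ln4+o(1)\big)p^2=(0.0207\ldots+o(1))p^2.
\]
In particular, $S/p^2\to2$. Meanwhile $G/p^2\to\varphi(3.6)>2.01$, $B/p^2\to2/\ln2$ and $K/p^2\to\infty$, so the minimum equals $S$ for large $d$. In bits, it exceeds $R_0(d)$ by at least $(0.0207\ln2+o(1))/d^3>0.014/d^3$.
\end{proof}

\section{}\label{app:c}

\subsection{Proof of Theorem~\ref{th:bar}}

\begin{proof}
In the proof of Theorem~\ref{th:ldsm}, also call three columns bad if the sum of two of them covers the third. The expected number of such triples is at most
\[
n^3\binom{2w}w\Big/\binom tw=n^32^{-t(h(p)-2p+o(1))}=o(n).
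\]
After the deletion, the matrix is a $2$-DM and hence a $\bar3$-SM by Proposition~\ref{prop:bar}. A sum of fewer than three columns is covered by a sum of three, so it also covers at most $L$ columns. The decoder now tries all subsets of the list of size at most three.

For $p\in[0.2,0.23]$, concavity gives $h(p)/2-p>0.158$. This interval contains the value $p=0.215$ from Table~\ref{tab:params}, which gives $\LD(\bar3,20)\ge0.14211$. It also contains the value of $p$ used in the proof of Theorem~\ref{th:strict}, and $R_0(3)<0.0993/\ln2<0.144$ by Table~\ref{tab:small}. Hence $\LD(\bar3,L)>R_0(3)$ for a large constant $L$.
\end{proof}

\end{document}
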